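# Compressive Recovery on Perturbed Graphs with the Optimal Number of Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal that is sparse in the Graph Fourier Transform (GFT) basis of a known graph can be recovered from few linear measurements. Ghosh and Rajwade considered an $n$-node graph in which up to $d_0$ edges are wrong. Their main theorem asks for about $8(1+2c/(c-1)^2)\,d_0\ln n$ validation measurements to come within a factor $c$ of a decoder that knows the graph. We show that the cost is governed by the nodes that the errors touch. If the errors lie among $k$ unknown nodes and the signal has $s$ frequencies, then $(2+o(1))\ln\binom nk/\ln c$ Gaussian measurements suffice when $s$ is small, however many edges or weights are wrong. For bounded $s$ and $1\ll d_0\ll n$, the exact threshold is $(4+o(1))\,d_0\ln(n/d_0)/\ln c$: with fewer measurements, every estimator fails. We also remove the Gaussian approximation and the dependence on the regularization grid from the original theorem.

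## I. Introduction

Compressed sensing of a graph signal uses the eigenvectors of the graph Laplacian as a sparsifying basis. When the available graph is slightly wrong, this basis can be far from the right one. Ghosh and Rajwade [1] named this the Compressive Perturbed Graph Recovery problem. Their Brute-Force Graph Selection (BFGS) algorithm runs the Lasso for every nearby graph and every regularization parameter in a grid $\Gamma$. It keeps the estimate with the least cross-validation (CV) error.

Their guarantee pays for each candidate graph and each grid point. We determine how many measurements are really needed. Our contributions are:

- We prove a guarantee that depends on the number $k$ of affected nodes and not on the number of wrong edges, which may be of order $k^2$. Arbitrary edge weights are allowed (Theorem 1).
- We prove matching lower bounds. They give the exact leading constant for every $c>1$ when the sparsity $s$ is small, and the right order when $s<k\le n/s$ (Theorem 2).
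- With no sparsity assumption, we prove a finite-sample guarantee for the unmodified BFGS algorithm that holds for arbitrarily fine grids. This confirms the suggestion in [1] that the grid term is an artifact (Theorem 3).

Sec. II states the problem and reviews earlier work. Sec. III gives the algorithm and the theorems, and Sec. IV concludes. All proofs are in the supplementary material.

## II. Problem Statement

We observe $y=\Phi x^*+\eta\in\mathbb R^m$, where $x^*\in\mathbb R^n$ is fixed and $n\ge2$. The entries of $\Phi$ are i.i.d. $\mathcal N(0,1)$, and $\eta\sim\mathcal N(0,\sigma^2I)$ is independent of $\Phi$. We allow $\sigma=0$ but exclude $(x^*,\sigma)=0$. The nominal Laplacian $L_0$ is known, and the actual one is not.

As in [2], define
$$z(x)=(x^*-x,\sigma)\in\mathbb R^{n+1},\qquad \varepsilon(x)=\|z(x)\|^2=\|x-x^*\|^2+\sigma^2 .$$
The residual of $x$ on measurement $i$ is $\langle\psi_i,z(x)\rangle$, where the $\psi_i$ are independent standard Gaussian vectors. The CV error of $x$ on a block of measurements is the sum of its squared residuals there.

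In the setting of [1], the actual graph is one of the $N\le(d_0+1)n^{2d_0}$ graphs within $d_0$ edge changes of the nominal graph. Each such graph $\mathcal G$ has a fixed GFT basis $V_{\mathcal G}$. From $m_{\rm r}\ge1$ of the measurements one computes
$$\hat x_{\mathcal G,\mu}=\arg\min_x\ \|y_{\rm r}-\Phi_{\rm r}x\|^2+\mu\|V_{\mathcal G}^Tx\|_1,\qquad\mu\in\Gamma .$$
BFGS minimizes the CV error on the other $m_{\rm cv}=m-m_{\rm r}$ measurements. As in the proof in [1], the estimates are not refitted afterwards.

We allow any nonempty compact $\Gamma\subset(0,\infty)$. Let $\hat x_{\rm actual}$ be the most accurate of the estimates for the actual graph. The target inequality is $\varepsilon(\hat x)<c\,\varepsilon(\hat x_{\rm actual})$, that is,
$$\|\hat x-x^*\|^2<c\|\hat x_{\rm actual}-x^*\|^2+(c-1)\sigma^2. \tag{1}$$
Theorem 1 of [1] states that BFGS achieves (1) with probability $1-\delta$ if
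$$m_{\rm cv}\ge4\Big(1+\frac{2c}{(c-1)^2}\Big)\Big\{\ln|\Gamma|+\ln(d_0+1)+2d_0\ln n+\ln\frac1\delta\Big\}. \tag{2}$$
That theorem is stated for sub-Gaussian matrices. Its constants are derived for Gaussian ones, through a central limit approximation. We treat Gaussian matrices only.

**Problem 1.** Find the least number of measurements with which some estimator achieves (1).

### A. Related Work

**Cross-validation in compressed sensing:** Ward [3] and Zhang et al. [2] analyze selection from a finite list. Ward also argues heuristically that $O(\log m)$ measurements should validate a whole Lasso path. Such paths can have exponentially many pieces [4]. The smoothed bounds of [5] and [6, Thm. 5.9] assume a fixed response and at least as many rows as columns, so they do not cover our setting.

**Aggregation:** Averaging $M$ candidates achieves excess error of order $\ln M/m$ [7]–[9]. Replacing $(c-1)^{-2}$ by $(c-1)^{-1}$, up to a constant, is therefore known. Constant-factor guarantees are also known for posterior sampling [10] and unions of subspaces [11]. These results do not give the constant $2/\ln c$. Applied to the list of graphs, they pay for $\ln N$, which can be far larger than necessary.

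Our algorithm borrows the Q-aggregation criterion [8], the sequential weights of progressive mixtures [12], and Maurey's random averaging [13]. Describing perturbed eigenvectors through the unperturbed resolvent is classical [14].

**Lower bounds:** Price and Woodruff [15] derive sparse recovery lower bounds from the capacity of the Gaussian channel. Reeves, Xu and Zadik [16] prove an all-or-nothing transition for binary sparse regression at high signal-to-noise ratio. We embed a sparse superposition code [17] in one Laplacian eigenvector and prove the "nothing" half directly, at every fixed ratio.

## III. Method

### A. Models Indexed by Node Sets

Let $\mathcal S_{k,s}$ consist of all $x$ with the following property. For some set $U$ of $k$ nodes and some symmetric matrix $L$ that equals $L_0$ outside $U\times U$, the vector $x$ lies in a sum of eigenspaces of $L$ of total dimension at most $s$.

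Frequencies are thus counted with multiplicity. For simple eigenvalues this is ordinary GFT sparsity. Any reweighting of the pairs in $U$ is allowed, and $d_0$ edge changes are covered by $k=\min(2d_0,n)$.

Define
$$W_U(\lambda)=\{v:(L_0-\lambda I)v\text{ vanishes outside }U\}.$$
Call $(\lambda_1,\dots,\lambda_s)\in\mathbb R^s$ *admissible* if $W_U(\lambda_1)+\dots+W_U(\lambda_s)$ has dimension at most $s(k+1)$. Let $\mathcal X_U$ be the closure of the union of these sums over admissible tuples.

The rows of $L$ and $L_0$ outside $U$ agree. Hence $W_U(\lambda)$ contains $\ker(L-\lambda I)$, and its dimension exceeds that of the kernel by at most $k$. Therefore
$$\mathcal S_{k,s}\subseteq\bigcup_{|U|=k}\mathcal X_U. \tag{3}$$
The model $\mathcal X_U$ does not depend on how the nodes of $U$ were rewired.

### B. Fit, Sample and Average

Fix $c>1$, $\delta\in(0,1)$ and a slack $\alpha\in(0,\frac12]$. Put
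$$\ell=\Big\lceil\frac9{\alpha\ln c}\Big\rceil,\quad\Lambda=\ln\frac6\delta,\quad\gamma=\ell^{-3/2}c^{-1/2},\quad R=\lceil(\ell+1)\gamma^{-\ell}\Lambda\rceil .$$

**Algorithm 1.** The input is $M$ subsets of $\mathbb R^n$, called models, and three disjoint blocks of measurements. The block sizes $m_1,T,m_3$ are given in the proofs.

1. **Fit.** In model $p$, let $x_p$ minimize the CV error on the first block. Put $x_p=0$ if no minimizer exists.
2. **Sample.** Let ${\rm CV}_t$ be the CV error on the first $t$ measurements of the second block. If some ${\rm CV}_1(x_p)=0$, return $x_p$. Otherwise, for $t=2,\dots,T-1$, form the distribution
$$\pi_t(p)\propto{\rm CV}_t(x_p)^{-(t-1)/2}.$$
Draw $R$ independent $\ell$-tuples from $\pi_t^{\otimes\ell}$. Add the average of the fits in each tuple to a list $v_1,v_2,\dots$.
3. **Average.** On the third block, minimize $\frac12{\rm CV}(\sum_j\nu_jv_j)+\frac12\sum_j\nu_j{\rm CV}(v_j)$ over probability vectors $\nu$. Return $\hat x=\sum_j\nu_jv_j$.

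The algorithm does not need $\sigma$.

**Running time:** Like BFGS, the algorithm is exhaustive. With the models $\mathcal X_U$ it performs $\binom nk$ nonconvex fits. Our claims concern the number of measurements.

### C. Recovery Guarantees and Bounds

Throughout, $C$ denotes a sufficiently large absolute constant.

**Theorem 1 (Node-Set Recovery Guarantee).** *Let $1\le k,s\le n$, and suppose that*
$$m\ge\frac{2\ln\binom nk}{(1-\alpha)\ln c}+C\ell^2\Big\{s(k+\ln n)+\ln\frac{cm}\delta\Big\}. \tag{4}$$
*For every nominal graph, $x^*$ and $\sigma$, Algorithm 1 with the models $\mathcal X_U$ satisfies*
$$\|\hat x-x^*\|^2\le c\,{\rm dist}(x^*,\mathcal S_{k,s})^2+(c-1)\sigma^2 \tag{5}$$
*with probability at least $1-\delta$. If $x^*\in\mathcal S_{k,s}$, then (1) holds with this probability, and recovery is exact when $\sigma=0$.*

Condition (4) counts all measurements, whereas (2) counts only the held-out ones. For signals in $\mathcal S_{k,s}$, the Lasso error term of (1) is absent from (5).

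**Theorem 2 (Lower Bounds).**

*(a) Fix $c>1$ and $\alpha\in(0,1)$. Let $d_0\to\infty$ and $n/d_0\to\infty$, with $\sigma=1$. There are an unweighted nominal graph, a random actual graph with $d_0$ added edges, an eigenvector $x^*$ of its Laplacian with simple eigenvalue, a size $m_{\rm r}$ and a one-point grid $\Gamma$ with the following property. If*
$$m_{\rm cv}\le(1-\alpha)\frac{4d_0\ln(n/d_0)}{\ln c},$$
*then every estimator, even one using all $m$ measurements, has $\Pr[\varepsilon(\hat x)\le c\,\varepsilon(\hat x_{\rm actual})]\to0$.*

*(b) Let $k\ge4$, $s<k$, $sk\le n$ and $\sigma=0$. There are a nominal graph and a random $x^*\in\mathcal S_{k,s}$, arising from positive edge weights, such that if $m<sk/2$, every estimator has $\hat x\ne x^*$ almost surely.*

Since $\varepsilon(\hat x_{\rm actual})\ge\sigma^2$, part (a) also applies to (5). Fix $c$ and $\delta$, and let $k\to\infty$ and $n/k\to\infty$. The two theorems have the following consequences.

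- If $s=o(\min\{k,\ln(n/k)\})$, the optimal number of measurements is $(2+o(1))\,k\ln(n/k)/\ln c$. For $d_0$ wrong edges, the answer to Problem 1 is then
$$(4+o(1))\,\frac{d_0\ln(n/d_0)}{\ln c}.$$
- If $s<k\le n/s$, the optimal order for (5) is $k\ln(n/k)+sk$. Here we use $s\ln n\le k\ln(n/k)+sk$.

Condition (2) exceeds $n$ once $d_0>n/(8\ln n)$. For bounded $s$, condition (4) remains compressive when $k$ is a small constant fraction of $n$. This allows order $n$ arbitrary wrong edges, or order $n^2$ wrong edges among the $k$ nodes.

The next theorem assumes nothing about sparsity or eigenvalue multiplicities.

**Theorem 3 (Grid-Free Recovery Guarantee).** *Let $\kappa=(c+1)^2/(4c)$.*

*(a) BFGS satisfies (1) with probability at least $1-\delta$ if*
$$m_{\rm cv}\ge\frac2{\ln\kappa}\Big\{\ln N+\ln\min\big(|\Gamma|,\ 9\sqrt c\,m^3\ln(8n)\big)+\ln\frac1\delta\Big\}.$$

*(b) Algorithm 1, run on the CV measurements with the $N$ models $\{\hat x_{\mathcal G,\mu}:\mu\in\Gamma\}$, does so if*
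$$m_{\rm cv}\ge\frac{2\ln N}{(1-\alpha)\ln c}+C\ell^2\ln\frac{cm\ln(8n)}\delta .$$

The inequality $\ln(1+t)\ge2t/(2+t)$ gives $2/\ln\kappa\le1+8c/(c-1)^2$. So the condition in (a) is strictly weaker than (2) for all parameter values. With $N=1$, part (a) proves Ward's heuristic up to an additive $\log\log n$ term.

The table gives the coefficient of $d_0\ln n$ when $d_0\to\infty$ and $d_0=n^{o(1)}$.

| | $c=1.1$ | $c=2$ | $c=10$ |
|---|---|---|---|
| Condition (2) | 1768 | 40 | 9.98 |
| Theorem 3(a) | 1762 | 34.0 | 3.61 |
| Theorem 1 (bounded $s$) and Theorem 3(b) | 42.0 | 5.77 | 1.74 |
| Lower bound | 42.0 | 5.77 | 1.74 |

**Remark on Graph Recovery:** Theorem 3(a) retains the graph recovery conclusion of [1]: if the estimate of every wrong graph violates (1), BFGS returns the actual graph with probability at least $1-\delta$. Some such condition is necessary. In the proof of Theorem 2(a), $d_0!$ different graphs share the eigenvector $x^*$. Algorithm 1 estimates the signal only.

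## IV. Conclusion and Future Work

A signal with few frequencies is confined to a small model once the endpoints of the wrong edges are known. Choosing among these models costs one Gaussian measurement per $\frac12\ln c$ nats, and this rate cannot be improved. We leave open non-Gaussian matrices, the exact constant when $s$ is comparable to $\ln(n/k)$, and efficient algorithms.

## References

[1] S. Ghosh and A. Rajwade, "Compressive recovery of signals defined on perturbed graphs," arXiv:2402.07637, 2024.

[2] J. Zhang, L. Chen, P. Boufounos and Y. Gu, "On the theoretical analysis of cross validation in compressive sensing," ICASSP, 2014.

[3] R. Ward, "Compressed sensing with cross validation," IEEE Trans. Inf. Theory, 2009.

[4] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," ICML, 2012.

[5] Y. Li and Y. Singer, "The well tempered Lasso," ICML, 2018.

[6] D. Sharma, "Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms," arXiv:2611.41887, 2026.

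[7] A. Tsybakov, "Optimal rates of aggregation," COLT, 2003.

[8] D. Dai, P. Rigollet and T. Zhang, "Deviation optimal learning using greedy Q-aggregation," Ann. Statist., 2012.

[9] G. Lecué and P. Rigollet, "Optimal learning with Q-aggregation," Ann. Statist., 2014.

[10] A. Jalal, S. Karmalkar, A. Dimakis and E. Price, "Instance-optimal compressed sensing via posterior sampling," ICML, 2021.

[11] T. Blumensath and M. Davies, "Sampling theorems for signals from the union of finite-dimensional linear subspaces," IEEE Trans. Inf. Theory, 2009.

[12] O. Catoni, *Statistical Learning Theory and Stochastic Optimization*, Springer, 2004.

[13] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," Sém. Analyse Fonctionnelle, 1981.

[14] G. Golub, "Some modified matrix eigenvalue problems," SIAM Review, 1973.

[15] E. Price and D. Woodruff, "Applications of the Shannon–Hartley theorem to data streams and sparse recovery," ISIT, 2012.

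[16] G. Reeves, J. Xu and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," COLT, 2019.

[17] A. Joseph and A. Barron, "Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity," IEEE Trans. Inf. Theory, 2012.

[18] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," Ann. Statist., 2000.

[19] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," GAFA Seminar, 1988.

[20] J. Matoušek, *Lectures on Discrete Geometry*, Springer, 2002.

[21] R. J. Tibshirani, "The lasso problem and uniqueness," Electron. J. Statist., 2013.

[22] M. Wainwright, *High-Dimensional Statistics*, Cambridge Univ. Press, 2019.

[23] H. Hotelling, "Tubes and spheres in n-spaces, and a class of statistical problems," Amer. J. Math., 1939.

# Supplementary Material

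## V. Proof of the Key Theorem

We first state the known results used in this and the following sections.

**(F1)** [18] Each of $\chi_h^2\le h+2\sqrt{ht}+2t$ and $\chi^2_h\ge h-2\sqrt{ht}$ fails with probability at most $e^{-t}$.

**(F2)** [19] Let $\mathcal T$ be a set of unit vectors with Gaussian width $\omega=\mathbb E\sup_{u\in\mathcal T}\langle g,u\rangle$. Let $\Psi$ be a standard Gaussian matrix with $h$ rows. With probability at least $1-2e^{-t^2/2}$, all $u\in\mathcal T$ satisfy $\big|\|\Psi u\|-\sqrt h\big|\le\omega+t+1$.

**(F3)** [20, Sec. 6.2] Any $p\ge s$ real polynomials of degree at most $\Delta$ in $s$ variables realize at most $(C\Delta p)^s$ sign patterns in $\{-,0,+\}^p$.

**(F4)** [21] For a Gaussian design, almost surely the Lasso solution is unique for all $\mu>0$ and its active columns are linearly independent. It is continuous and piecewise affine in $\mu$, with finitely many pieces.

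**(F5)** [22, Thms. 7.13 and 7.16] Suppose the design is standard Gaussian, the signal is 1-sparse, $\sigma=1$, $n\to\infty$ and $m_{\rm r}/\ln n\to\infty$. The Lasso with $\mu=8\sqrt{m_{\rm r}\ln n}$ then has squared error $O(\ln n/m_{\rm r})$ with probability tending to one.

### A. Fitting One Model

**Lemma 1.** *Fix $U$, and let $m_1=\lceil C\ell^2\{s(k+\ln n)+\Lambda\}\rceil$. With probability at least $1-e^{-\Lambda}$, the fit $x_U$ exists and $\varepsilon(x_U)\le e^{1/\ell}\min_{\mathcal X_U}\varepsilon$.*

*Proof.* For an admissible tuple $\lambda$, put
$$E(\lambda)={\rm span}\{z(0)\}+\Big(\sum_jW_U(\lambda_j)\Big)\times\{0\}.$$
This space has dimension at most $s(k+1)+1$, and it contains $z(x)$ for every $x\in\sum_jW_U(\lambda_j)$. We construct a small net of these spaces.

Let $G$ be positive semidefinite of rank $r$. Let $e_i$ be the $i$th elementary symmetric function of its eigenvalues, which is a polynomial of degree $i$ in its entries. Expanding the product of $\tau I-G$ over the nonzero eigenvalues $\tau$ gives
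$$\sum_{i=0}^re_i(-G)^{r-i}=e_rP_{\ker G},\qquad e_r>0, \tag{6}$$
where $P$ denotes orthogonal projection.

Let $\Pi$ project onto the coordinates outside $U$. The matrix $G_j=(L_0-\lambda_jI)\Pi(L_0-\lambda_jI)$ has kernel $W_U(\lambda_j)$. Split the admissible tuples into at most $(n+2)^{s+1}$ classes according to the ranks of the $G_j$ and the dimension of $E(\lambda)$.

On one class, (6) gives positive multiples $K_j$ of $P_{W_U(\lambda_j)}$ that are polynomial in $\lambda_j$ of degree at most $2n$. The positive semidefinite matrix $z(0)z(0)^T+\sum_j(K_j\oplus0)$ has range $E(\lambda)$. A second use of (6) gives
$$I-P_{E(\lambda)}=K(\lambda)/e(\lambda),$$
where $K$ and $e>0$ are polynomial of degree at most $2n(n+1)$.

Apply (F3) to the polynomials $K_{ab}-i(n+1)^{-2}e$, for all entries $(a,b)$ and integers $|i|\le(n+1)^2$. Two tuples in the class with the same sign pattern give projections whose entries differ by at most $(n+1)^{-2}$. Hence the projections $P_{E(\lambda)}$ have a $1/(n+1)$-net in operator norm of size $n^{Cs}$.

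Gaussian concentration for the maximum over the net now gives
$$\omega:=\mathbb E\sup_\lambda\|P_{E(\lambda)}g\|\le\sqrt{s(k+1)+1}+\sqrt{2Cs\ln n}+1 .$$
Let $\Psi$ have the rows $\psi_i$ of the first block. By (F2), with probability at least $1-e^{-\Lambda}$,
$$\Big|\|\Psi z(x)\|-\sqrt{m_1}\|z(x)\|\Big|\le\frac{\sqrt{m_1}}{5\ell}\|z(x)\|$$
on all the admissible sums, and by continuity on $\mathcal X_U$. The CV error is then coercive on this closed set, so it has a minimizer. The claim follows from $\big(\frac{5\ell+1}{5\ell-1}\big)^2\le e^{1/\ell}$. ∎

### B. Combining the Fits

**Lemma 2.** *Let $x_1,\dots,x_M$ be fixed and $m\ge\max(3,\ell)$. The block sizes can be chosen with*
$$T+m_3\le\frac{2\ln M}{(1-\alpha)\ln c}+C\ell^2\ln\frac{cm}\delta$$
*so that, if this bound is at most $m$, Steps 2 and 3 give $\varepsilon(\hat x)\le ce^{-2/\ell}\min_p\varepsilon(x_p)$ with probability at least $1-5e^{-\Lambda}$.*

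*Proof.* Write $z_p=z(x_p)$. If some $z_p=0$, Step 2 almost surely returns $x^*$. Otherwise rescale so that $\min_p\|z_p\|=\|z_{p^*}\|=1$. Put $\beta=1/\ell$ and $b=ce^{-4/\ell}$. Take $T=h+2$, where
$$h=\Big\lceil\frac{2\{\ln(37mM)+(\ell+2)\Lambda\}}{(1-\alpha)\ln c}\Big\rceil .$$

*Step 1: a separating direction.* For a distribution $\nu$ on the indices, let
$$Q(\nu)=(1-\beta)\|\mathbb E_\nu z_p\|^2+\beta\,\mathbb E_\nu\|z_p\|^2 .$$
This is the mean of $\varepsilon$ at the average of $\ell$ independent draws from $\nu$. Let $\nu_t$ minimize $Q$ subject to $\nu\le\pi_t/\gamma$, and let $Q_t$ be the minimum. Let $e_t$ be a unit vector along $\bar z=\mathbb E_{\nu_t}z_p$, chosen arbitrarily if $\bar z=0$. Define
$$q_p=(1-\beta)\langle e_t,z_p\rangle^2+\beta\|z_p\|^2\ge\beta .$$

First-order optimality shows that every feasible $\nu$ satisfies
$$\mathbb E_\nu\big[(1-\beta)(2\langle\bar z,z_p\rangle-\|\bar z\|^2)+\beta\|z_p\|^2\big]\ge Q_t .$$
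Since $2\langle\bar z,z_p\rangle-\|\bar z\|^2\le\langle e_t,z_p\rangle^2$, we get $\mathbb E_\nu q_p\ge Q_t$. Thus $\pi_t\{q_p<Q_t\}<\gamma$, because otherwise $\pi_t$ conditioned on this set would be feasible. When $Q_t>b$, it follows that
$$\mathbb E_{\pi_t}q_p^{-1/2}\le b^{-1/2}+\gamma\sqrt\ell\le b^{-1/2}e^{1/\ell}. \tag{7}$$

*Step 2: a potential.* For $t\ge2$, let
$$w_t(p)=\int_0^\infty(2\pi\tau^2)^{-t/2}e^{-{\rm CV}_t(x_p)/(2\tau^2)}\,d\tau,\qquad Z_t=\sum_pw_t(p).$$
Then $\pi_t=w_t/Z_t$. Direct integration gives $\mathbb Ew_2(p)=1/(4\|z_p\|)$, so $\mathbb EZ_2\le M/4$. Also,
$$w_{t+1}(p)=w_t(p)\,f_p(\langle\psi_{t+1},z_p\rangle),$$
where $f_p$ is a probability density determined by the first $t$ measurements.

Let $\mathbb E_t$ denote expectation given those measurements, and put $g_t=\langle\psi_{t+1},e_t\rangle$. The weight $e^{(1-\beta)g_t^2/2}$ has mean $\beta^{-1/2}$. Under the law tilted by this weight, $g_t$ has variance $1/\beta$, so $\langle\psi_{t+1},z_p\rangle\sim\mathcal N(0,q_p/\beta)$. This normal density is at most $\sqrt{\beta/(2\pi q_p)}$, and $f_p$ integrates to one. Therefore
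$$\mathbb E_t\big[Z_{t+1}e^{(1-\beta)g_t^2/2}\big]\le(2\pi)^{-1/2}Z_t\,\mathbb E_{\pi_t}q_p^{-1/2}. \tag{8}$$

*Step 3: some $Q_t$ is small.* Let $F$ be the event that $Q_t>b$ for all $2\le t<T$. Put
$$X=\sum_{t=2}^{T-1}g_t^2\sim\chi_h^2,\qquad Y={\rm CV}_T(x_{p^*})\sim\chi^2_T .$$
The event $Q_t>b$ depends only on the first $t$ measurements. So we can iterate (7) and (8) to obtain
$$\mathbb E\big[1_FZ_Te^{(1-\beta)X/2}\big]\le\tfrac M4(2\pi b)^{-h/2}e^{h/\ell}.$$
Restricting the integral for $w_T(p^*)$ to $[1,1+1/T]$ gives $Z_T\ge(eT)^{-1}(2\pi)^{-T/2}e^{-Y/2}$. Hence
$$\mathbb E\big[1_Fe^{((1-\beta)X-Y)/2}\big]\le5TMb^{-h/2}e^{h/\ell}.$$

Use (F1) and the inequality $2\sqrt{j\Lambda}\le j/\ell+\ell\Lambda$. Outside an event of probability $2e^{-\Lambda}$,
$$(1-\beta)X\ge h-2h/\ell-\ell\Lambda,\qquad Y\le h+h/\ell+4+(\ell+2)\Lambda .$$
Since $9/\ell\le\alpha\ln c$ and $T\le m$, we conclude that
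$$\Pr[F]\le2e^{-\Lambda}+37TM\exp\Big(-\frac h2\Big(\ln c-\frac9\ell\Big)+(\ell+1)\Lambda\Big)\le3e^{-\Lambda}.$$

*Step 4: the list contains a good average.* Suppose $Q_t\le b$. By Markov's inequality, a tuple from $\nu_t^{\otimes\ell}$ has an average with $\varepsilon\le(1+1/\ell)b$ with probability at least $1/(\ell+1)$. Moreover $\pi_t^{\otimes\ell}\ge\gamma^\ell\nu_t^{\otimes\ell}$. So one of the $R$ sampled tuples has this property, except with probability $e^{-\Lambda}$.

*Step 5: the final average.* This step is the usual Q-aggregation argument. Let $z_*$ be the shortest of the vectors $z(v_j)$, and put $d_j=z(v_j)-z_*$. On the third block, define
$$\langle a,a'\rangle_3=\frac1{m_3}\sum_i\langle\psi_i,a\rangle\langle\psi_i,a'\rangle .$$
Let $\zeta=1/(6\sqrt\ell)$ and $m_3=\lceil C\ell(\ln(hR)+\Lambda)\rceil$. By (F1), polarization and a union bound, except with probability $e^{-\Lambda}$,
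$$|\langle a,a'\rangle_3-\langle a,a'\rangle|\le\zeta\|a\|\|a'\|\quad\text{for all }a,a'\in\{z_*,d_1,d_2,\dots\}.$$

For the minimizer $\nu$, put $\bar d=\sum_j\nu_jd_j$ and $D^2=\sum_j\nu_j\|d_j\|^2$. The derivative of the objective in the direction of the best list member is nonnegative, which gives
$$2\langle z_*,\bar d\rangle_3+\|\bar d\|_3^2+\tfrac12\sum_j\nu_j\|d_j\|_3^2\le0 .$$
Consequently,
$$\varepsilon(\hat x)-\|z_*\|^2=2\langle z_*,\bar d\rangle+\|\bar d\|^2\le2\zeta\|z_*\|D-\tfrac{1-3\zeta}2D^2\le4\zeta^2\|z_*\|^2 .$$
Thus $\varepsilon(\hat x)\le(1+1/\ell)^2b\le ce^{-2/\ell}$.

Finally, $2/((1-\alpha)\ln c)\le\ell$ and $\ln(hR)\le C\ell\ln(cm/\delta)$. These give the bound on $T+m_3$. ∎

**Proof of Theorem 1.** Apply Lemma 1 to a set $U$ that minimizes ${\rm dist}(x^*,\mathcal X_U)$. Then condition on the first block and apply Lemma 2 with $M=\binom nk$. By (3), with probability at least $1-6e^{-\Lambda}=1-\delta$,
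$$\varepsilon(\hat x)\le ce^{-1/\ell}\big({\rm dist}(x^*,\mathcal S_{k,s})^2+\sigma^2\big).$$
This proves (5).

Every Lasso estimate has $\varepsilon\ge\sigma^2$. It also has $\varepsilon>0$, since a nonzero solution with $\mu>0$ cannot have zero residual. Hence (1) follows when $x^*\in\mathcal S_{k,s}$. ∎

## VI. Proof of the Lower Bounds

### A. Proof of Theorem 2(a)

**The graphs.** Put $d=d_0$, $D=2d$, $B=\lfloor n/D\rfloor$ and $a=dB$. The nominal graph consists of two disjoint $a$-cliques, with any remaining nodes isolated. Divide each clique into $d$ groups of $B$ nodes. Choose one node from each group, uniformly and independently. This gives a set $S$ in the first clique and a set $S'$ in the second. The actual graph adds a perfect matching between $S$ and $S'$.

Identify the cliques by a bijection that extends the matching. On vectors $(v,v)$, the actual Laplacian has eigenvalues $0$ and $a$. On vectors $(v,-v)$ it acts as
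$$aI-\mathbf 1\mathbf 1^T+2\,{\rm diag}(\mathbf 1_S).$$
On the orthogonal complement of ${\rm span}\{\mathbf 1,\mathbf 1_S\}$, this matrix has eigenvalues $a$ and $a+2$. Its two other eigenvectors are $\mathbf 1_S-(1-\theta/2)\mathbf 1$, with eigenvalues $a+\theta$, where
$$\theta^2+(a-2)\theta-2(a-d)=0 .$$
One root is negative and the other lies in $(0,2)$. The second therefore gives a simple eigenvalue.

Scaling its eigenvector, we obtain
$$x^*=x_0+u,\qquad u=\frac\rho{\sqrt D}(\mathbf 1_S-\mathbf 1_{S'}),\qquad\rho^2=c^{1+\alpha}-1,$$
where $x_0$ does not depend on $S$, $S'$ or the matching.

Let $H=D\ln B\sim2d\ln(n/d)$. Then $D=o(H)$ and $\ln n=o(H)$. Take $m_{\rm r}=\lceil\sqrt{H\ln n}\rceil=o(H)$, and take $\mu$ as in (F5). Then $\varepsilon(\hat x_{\rm actual})\to1$ in probability. The hypothesis on $m_{\rm cv}$ gives
$$\tfrac m2\ln(1+\rho^2)\le(1-\alpha^2+o(1))H. \tag{9}$$

**The posterior.** The data are equivalent to $\Phi$ and $\tilde y=\Phi u+\eta$. Let $\varphi_v$ be the density of $\mathcal N(0,vI_m)$. For a set $J$ of $fD$ groups, let $u_J$ be the part of $u$ in those groups, and put $v_J=1+(1-f)\rho^2$. Define
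$$Z_J=B^{-D}\sum_{u'}\varphi_1(\tilde y-\Phi u'),$$
where $u'$ ranges over the choices that agree with $u$ in exactly the groups of $J$. Then $Z=\sum_JZ_J$ is the density of $\tilde y$ given $\Phi$. The ratio $Z_J/Z$ is the posterior mass of these choices.

Each $u'-u_J$ is supported off the support of $u$ and has squared norm $(1-f)\rho^2$. Averaging over the columns off that support, the conditional mean of $Z_J$ is at most $e^{-fH}\varphi_{v_J}(\tilde y-\Phi u_J)$. With probability tending to one, the following hold for all $2^D$ sets $J$:

- $Z_J\le4^De^{-fH}\varphi_{v_J}(\tilde y-\Phi u_J)$, by Markov's inequality.
- $Z\ge2^{-D}\varphi_{v_\emptyset}(\tilde y)$, because the integral of $Z$ over the set where this fails is at most $2^{-D}$.
- $\ln\varphi_{v_J}(\tilde y-\Phi u_J)=-\frac m2\ln(2\pi ev_J)+O(\sqrt{mD}+D)$, by (F1) with $t=D$, because $\tilde y-\Phi u_J\sim\mathcal N(0,v_JI_m)$.

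The error term is $o(H)$ since $m=O(H)$. By concavity of the logarithm, $v_J\ge v_\emptyset^{1-f}$. With (9) we get, uniformly in $J$,
$$\frac{Z_J}Z\le\exp\Big(-fH+\frac{fm}2\ln(1+\rho^2)+o(H)\Big)\le e^{-f\alpha^2H+o(H)}.$$
Sum this over all $J$ with $f\ge f_0$, for any fixed $f_0>0$. It follows that a posterior draw $u'$ has $\langle u,u'\rangle=f\rho^2\to0$ in probability. Since this overlap is bounded, it also tends to zero in mean square.

**Any estimator.** Let $e$ be a unit vector along $\hat x-x_0$, and let $\Sigma=\mathbb E[uu^T\mid\Phi,y]$. Given the data, $u$ and $u'$ are i.i.d., so
$$\mathbb E\langle e,u\rangle^2\le\mathbb E\|\Sigma\|_F\le\big(\mathbb E\langle u,u'\rangle^2\big)^{1/2}\to0 .$$
Therefore $\varepsilon(\hat x)\ge1+\rho^2-\langle e,u\rangle^2$, and the right side tends to $c^{1+\alpha}>c$ in probability. ∎

### B. Proof of Theorem 2(b)

Let the nominal graph be a clique on $U$, where each node of $U$ is the first node of its own $s$-node path. Any remaining nodes are isolated. Let $L_P$ be the Laplacian of the path, so $\|L_P\|\le4$, and let $e_1$ indicate its first node.

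Fix distinct $\tau_1,\dots,\tau_s\in(k,k+1)$. For orthonormal $a_1,\dots,a_s\in\mathbb R^k$ orthogonal to $\mathbf 1$, put
$$L_U=kI-\mathbf 1\mathbf 1^T+\sum_j(\tau_j-k)a_ja_j^T .$$
The last sum has norm less than one, so $L_U$ is a Laplacian with positive weights. Reweighting the clique in this way gives $L=L_U\otimes e_1e_1^T+I\otimes L_P$. This matrix splits into blocks $L_P+\tau e_1e_1^T$, one for each eigenvalue $\tau$ of $L_U$.

An eigenvalue $\lambda>4$ of a block has eigenspace spanned by $(\lambda I-L_P)^{-1}e_1$. It also determines $\tau$, through $\tau\,e_1^T(\lambda I-L_P)^{-1}e_1=1$. Hence the top eigenvalues $\lambda_j\ge\tau_j>4$ of the blocks for $\tau_1,\dots,\tau_s$ are distinct simple eigenvalues of $L$. Their eigenvectors are $a_j\otimes g_j$, where $g_j=(\lambda_jI-L_P)^{-1}e_1$ does not depend on $a_1,\dots,a_s$.

The $g_j$ are linearly independent. Indeed, a relation $\sum_jb_jg_j=0$ gives $p(L_P)e_1=0$ for $p(t)=\sum_jb_j\prod_{i\ne j}(\lambda_i-t)$. The vectors $e_1,L_Pe_1,\dots,L_P^{s-1}e_1$ are independent, so $p=0$. Evaluating at $\lambda_j$ gives $b_j=0$.

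The signals $\sum_j\theta_j\,a_j\otimes g_j$ with all $\theta_j>0$ thus form an analytic manifold in $\mathcal S_{k,s}$. Its dimension is $s(k-1)-\binom s2\ge sk/2>m$.

For each $\Phi$, the map $x\mapsto\Phi x$ has locally constant rank at most $m$ off a null subset of this manifold. By the rank theorem and Fubini's theorem, any measurable set on which it is injective is null. This includes the set of signals that a given estimator recovers exactly, for each value of its internal randomness. Drawing $x^*$ from a density on the manifold proves the claim. ∎

## VII. Proof of the Grid-Free Guarantee

For a curve $v$ that avoids the origin, let $\mathcal L(v)$ be the length of $v/\|v\|$.

**Lemma 3.** *For every graph $\mathcal G$, the curve $z_{\mathcal G}(\mu)=z(\hat x_{\mathcal G,\mu})$, $\mu>0$, satisfies*
$$\mathbb E\mathcal L(z_{\mathcal G})\le8(m_{\rm r}+1)^2\ln(8n).$$

*Proof.* Work in GFT coordinates, with signal $\theta^*$. The design is still standard Gaussian. Add one independent measurement. Let $A$, $y$ and $r(\mu)$ be the design, response and Lasso residual of the enlarged problem. Almost surely $y\ne0$, so $r(\mu)\ne0$ by the optimality conditions.

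*Reduction to the residual.* A uniformly random hyperplane through the origin meets a segment subtending an angle $\vartheta$ with probability $\vartheta/\pi$. So it meets a polygonal curve $v$ on average $\mathcal L(v)/\pi$ times. This is Crofton's formula.

In particular, the residual of $\hat x_{\mathcal G,\mu}$ on the added measurement has on average $\mathbb E\mathcal L(z_{\mathcal G})/\pi$ zeros in $\mu$. At such a zero, $\hat x_{\mathcal G,\mu}$ also solves the enlarged problem, so the last coordinate of $r(\mu)$ vanishes.

The law of the curve $r$ is rotation invariant. Its last coordinate therefore has on average $\mathbb E\mathcal L(r)/\pi$ zeros. Hence
$$\mathbb E\mathcal L(z_{\mathcal G})\le\mathbb E\mathcal L(r).$$

*Length of the residual curve.* By (F4), on a piece with active set $S$ and sign vector $b$,
$$r=p+\tfrac\mu2q,\qquad p=(I-P_{{\rm range}\,A_S})y,\qquad q=A_S(A_S^TA_S)^{-1}b\perp p .$$
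The direction of $r$ is constant unless $1\le|S|\le m_{\rm r}$ and $p\ne0$. In that case its angular speed with respect to $t=\ln(\mu/2)$ is at most $e^{-|t-t_{S,b}|}$, where $t_{S,b}=\ln(\|p\|/\|q\|)$.

For fixed $(S,b)$, rotation invariance gives
$$\|p\|=(\|\theta^*_{S^c}\|^2+\sigma^2)^{1/2}\chi,\qquad\|q\|=\sqrt{|S|}/\chi' .$$
Here $\chi$ and $\chi'$ are chi variables with $m_{\rm r}+1-|S|$ and $m_{\rm r}+2-|S|$ degrees of freedom. Put $a_S=\max(\sigma,\|\theta^*_{S^c}\|_\infty)$. Since $|S|\le m_{\rm r}$, this takes at most $m_{\rm r}+1$ values. When $a_S>0$,
$$|t_{S,b}-\ln a_S|\le\tfrac12\ln n+|\ln\chi|+|\ln\chi'| .$$
Let $W$ be the maximum of the left side over the at most $(2n+1)^{m_{\rm r}}$ pairs. Integrating the speed around each value of $\ln a_S$ gives $\mathcal L(r)\le(m_{\rm r}+1)(2W+2)$.

Each of the chi variables satisfies
$$\mathbb Ee^{|\ln\chi|/2}\le\mathbb E\chi^{1/2}+\mathbb E\chi^{-1/2}\le(m_{\rm r}+1)^{1/4}+1.8\le3^{m_{\rm r}}.$$
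By Jensen's inequality, $\mathbb E\max|\ln\chi|\le2m_{\rm r}\ln(6n+3)$, and likewise for $\chi'$. Thus $\mathbb EW\le\frac12\ln n+4m_{\rm r}\ln(8n)$, and the lemma follows. ∎

**Proof of Theorem 3(a).** We use a tube argument in the style of [23]. Condition on the reconstruction measurements, and let $\Psi$ have the CV rows $\psi_i$. Let $u_*$ be the direction of $z(\hat x_{\rm actual})$, and put $\tau=(c-1)/(2c)$. For a unit vector $u$, define
$$F(u)=\exp\big(\tfrac\tau2(\|\Psi u_*\|^2-c\|\Psi u\|^2)\big).$$
If BFGS selects an estimate $x$ that violates (1), the direction $u$ of $z(x)$ has $F(u)\ge1$.

Let $B=I-\tau u_*u_*^T+\tau c\,uu^T$. Then $\det B\ge(1-\tau)(1+\tau c)=\kappa$, so
$$\mathbb EF(u)=(\det B)^{-m_{\rm cv}/2}\le\kappa^{-m_{\rm cv}/2}.$$
A union bound gives failure probability at most $N|\Gamma|\kappa^{-m_{\rm cv}/2}$.

For the other bound, parametrize $u=z_{\mathcal G}/\|z_{\mathcal G}\|$ by arc length. Along this curve, $|F'|=\tau c\,|\langle\Psi u,\Psi u'\rangle|\,F$. Under the law tilted by $F$, the rows of $\Psi$ have covariance $B^{-1}$. Since $B\succeq\frac12I+\tau c\,uu^T$, we have $u^TB^{-1}u\le1/(\tau c)$ and $u'^TB^{-1}u'\le2$. By the Cauchy–Schwarz inequality,
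$$\mathbb E|F'|\le m_{\rm cv}\sqrt{c-1}\;\kappa^{-m_{\rm cv}/2}.$$
Integrating along the curve gives
$$\mathbb E\sup F\le\big(1+m_{\rm cv}\sqrt{c-1}\,\mathcal L(z_{\mathcal G})\big)\kappa^{-m_{\rm cv}/2}.$$
Now average over the reconstruction measurements using Lemma 3, and sum over the graphs. The failure probability is at most $9N\sqrt c\,m^3\ln(8n)\,\kappa^{-m_{\rm cv}/2}$. The smaller of the two bounds is at most $\delta$. ∎

**Proof of Theorem 3(b).** Apply the preceding argument to the actual graph alone, with $e^{1/\ell}$ in place of $c$. In that case $\ln\kappa=2\ln\cosh(1/(2\ell))\ge1/(5\ell^2)$. So with
$$m_1=\big\lceil10\ell^2\{\ln(15m^3\ln(8n))+\Lambda\}\big\rceil,$$
the fit for the actual graph has $\varepsilon\le e^{1/\ell}\varepsilon(\hat x_{\rm actual})$, except with probability $e^{-\Lambda}$. Condition on the fits and apply Lemma 2 with $M=N$. With probability at least $1-\delta$,
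$$\varepsilon(\hat x)\le ce^{-1/\ell}\varepsilon(\hat x_{\rm actual})<c\,\varepsilon(\hat x_{\rm actual}).\qquad∎$$
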